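# A doubly exponential curse of dimensionality for PINNs and other sampling methods in unique continuation on cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for physics informed neural networks (PINNs) in unique continuation rest on conditional stability, with constants that depend on the dimension $d$. We determine this dependence for Poisson's equation on a cube, with no boundary data, observations on a concentric subcube, and solutions whose derivatives up to a fixed order $k\ge3$ are bounded by one. A sufficiently small fixed mean-square error on an intermediate cube requires $\exp(\exp(\Theta(\sqrt d)))$ evaluations of the source term in the worst case. The lower bound holds for all adaptive randomized methods, even with complete and exact observations. The upper bound is attained by collocation. For boxes with one sufficiently short side and accuracy $1/d$, we find the exact constant in the top exponent. At fixed accuracy, polynomially many evaluations suffice for the forward problem and for continuation between concentric balls of radius at most $\sqrt d$. The main tool is a harmonic cut-off function on a slab, with doubly exponential decay and bounds independent of $d$. In the absence of boundary data, the same order of complexity holds for the heat equation, and the lower bounds hold for the wave and Stokes equations.

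## 1. Introduction

Partial differential equations in many variables are out of reach of grid based methods, and this is a main reason for approximating their solutions by neural networks. Physics informed neural networks [15] are trained by minimizing the residual of the equation at finitely many points. For certain forward problems, such as linear Kolmogorov equations, the required network size and number of training points grow only polynomially with the dimension [5].

PINNs also apply to *unique continuation*, or *data assimilation*, where boundary data are missing and the solution is observed on a subdomain. Mishra and Molinaro [13] bounded the generalization error for such problems. For Poisson's equation, their interior bound has the form
$$
C\big(\text{training error}+\text{quadrature error}\big)^{\tau},
$$
where $C$ and $\tau\in(0,1)$ come from a conditional stability estimate. They also solved a data assimilation problem for the heat equation on a cube in up to $100$ dimensions. The observed subcube had exponentially small relative volume, yet $16384$ training points gave errors of at most $2\%$. They took this as evidence that PINNs avoid the curse of dimensionality for the inverse problem.

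Several later works bear on how far such estimates can be improved. Burman, Nechita and Oksanen [4] identified the best exponent for concentric balls in dimensions two and three. They showed that no method improves the resulting convergence rate without becoming more sensitive to noise. Optimal recovery rates from point samples for the forward problem, in fixed dimension, are found in [3]. Mathé and Hofmann [12] studied the tractability of ill-posed operator equations under source conditions, with examples whose cost is exponential in $d$. In the positive direction, Adcock, Brugiapaglia and Wang [1] proved dimension-free rates for extrapolation from a cube, for holomorphic functions that depend less and less on successive variables. These results do not give the cost of unique continuation between cubes as $d\to\infty$, and we know of no earlier result that does.

Our aim is to determine this cost. For Poisson's equation on concentric cubes, with solutions in the unit ball of $C^k$, $k\ge3$, we prove the following.

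- The smallest worst-case error attainable with $N$ evaluations of the source is $N^{-\exp(-\Theta(\sqrt d))}$, up to factors independent of $N$ and $d$. A small fixed error therefore costs $\exp\exp(\Theta(\sqrt d))$ evaluations, whatever the architecture, loss function, optimizer or sampling rule.
- If the source is known to vanish, a small fixed error still requires observations with $\exp(c\sqrt d)$ correct digits.
- For boxes with one sufficiently short side, the constants in the upper and lower bounds on the cost agree.
- On the same smoothness class and at fixed mean-square accuracy, the forward problem has polynomial cost. So does continuation between concentric balls of radius at most $\sqrt d$, although the observed fraction of the volume is the same as for cubes.

A planar example shows where the double exponential comes from. Write points of $(-1,1)^{100}$ as $(x,y)$ with $x\in\mathbb R^{99}$, and put $s=\sum_i(x_i-0.8)/\sqrt{99}$. The harmonic function $\operatorname{Re}\exp(-e^{-\pi(s+iy)/2})$ is bounded by one and equals $1/e$ at $(0.8,\dots,0.8,0)$. On $(-0.2,0.2)^{100}$ its modulus is below $10^{-4800}$.

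Functions of this kind live in an exponentially small corner, so they say nothing about a fixed mean-square error. The main work is to obtain the same decay for a harmonic function that is close to one on *almost all* of the target cube, with bounds independent of $d$. Theorem 3.2 gives such a construction for arbitrary sets.

Section 2 sets up an abstract lower bound. Section 3 contains the main results, for Poisson's equation. Section 4 treats the heat equation and explains why the experiment in [13] is consistent with our bounds. Section 5 treats the wave and Stokes equations.

## 2. An abstract framework for lower bounds

### 2.1 The underlying inverse problem

Let $\mathbb D$ be a bounded domain, $\mathbb D'\subset\mathbb D$ an observation domain and $\mathbb E\subset\mathbb D$ a target domain. Given a linear differential operator $\mathcal D$, we seek $u$ on $\mathbb E$ from
$$
\mathcal Du=f\ \text{ in }\mathbb D,\qquad u=g\ \text{ in }\mathbb D'. \tag{2.1}
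$$
Write $|\nabla^ju|$ for the supremum of $|\partial_{\omega_1}\cdots\partial_{\omega_j}u|$ over unit vectors $\omega_1,\dots,\omega_j$. We fix $k\ge3$ and assume that $u$ belongs to
$$
\mathcal U=\{u\in C^k(\mathbb D):\ |\nabla^ju|\le1\text{ in }\mathbb D\text{ for }0\le j\le k\}.
$$
All $L^p$ norms and inner products refer to the uniform *probability* measure on the set in question. Integrals written out explicitly refer to Lebesgue measure.

### 2.2 Sampling methods

An *$N$-point method* receives the whole function $g$ exactly. It then chooses at most $N$ points of $\mathbb D$, one after another, and learns the germ of $f$ at each of them. Finally it returns a function $u^*$. Every choice may depend on earlier answers and on a random seed. The least possible generalization error is
$$
\mathcal E_p(N)=\inf_{N\text{-point methods}}\ \sup_{u\in\mathcal U}\ \mathbf E\,\|u-u^*\|_{L^p(\mathbb E)} .
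$$
The PINN of [13, Algorithm 2.3] is an $N_{int}$-point method, for any number $N_d$ of data points. Variants that resample adaptively or differentiate the residual are covered too, with $N$ the total number of points visited.

### 2.3 Literature on the tools

Conditional stability for elliptic equations is surveyed in [2]. The loss of a factor $e^{-\pi L/2}$ in the Hölder exponent, over a length $L$ of a strip of half-width one, is classical for analytic functions; see Trefethen [16]. Phragmén–Lindelöf theorems for harmonic functions in cylinders go back to Evgrafov and Chegis [8]. The planar example above and Lemma 3.3 belong to this circle of ideas. For the complexified Poisson formula, see [10].

Our cut-off construction uses Tychonoff's solution of the heat equation [17] as a transmutation kernel, in the spirit of [7]. The averaging argument below is Bakhvalov's; see [14]. The polynomial bounds in Section 3.5 use the low-degree algorithm of [11]. The new ingredient is the combination of a dimension-free $L^1$ bound with doubly exponential decay in one harmonic kernel.

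### 2.4 An abstract lower bound on the generalization error

**Theorem 2.1.** *Let $u_1,\dots,u_{2N}\in\mathcal U$ vanish on $\mathbb D'$ and satisfy $\|u_i\|_{L^p(\mathbb E)}\ge\theta$. If the supports of the $\mathcal Du_i$ are pairwise disjoint, then $\mathcal E_p(N)\ge\theta/2$.*

*Proof.* Fix the seed and run the method on $u=0$, obtaining an output $u^*$. For at least $N$ indices $i$, no chosen point lies in the support of $\mathcal Du_i$. For these $i$, induction on the queries shows that the method also returns $u^*$ on the inputs $\pm u_i$. The two errors add up to at least $2\theta$. Hence the average error over the $4N$ inputs $\pm u_i$ is at least $\theta/2$. Now average over the seed. ∎

## 3. Poisson's equation

### 3.1 The underlying inverse problem

Let $d=n+1\ge2$, and write points as $(x,y)\in\mathbb R^n\times\mathbb R$. Fix $0<a<b<1$ and $0<\ell\le1$. We consider (2.1) with $\mathcal D=-\Delta$ and with the domain, observation domain and target
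$$
D=(-1,1)^n\times(-\ell,\ell),\qquad D'=aD,\qquad E=bD .
$$
The cube is the case $\ell=1$. Set
$$
\gamma_-=\frac{\pi}{2\ell},\qquad \gamma_+=\frac{\pi}{2\min(\ell,1-b)},\qquad L_2=\sqrt{\frac{(b-a)^3}{3b}},\qquad L_\infty=b-a .
$$
Positive constants $c,C,d_0$ may depend on $a,b,\ell,k$ and on fixed auxiliary parameters. They never depend on $d$, $N$ or the functions involved.

Let $\Lambda(x)=\operatorname{dist}(x,[-a,a]^n)$. Its supremum over $E$ is $L_\infty\sqrt n$. Under the uniform measure on $E$, $\Lambda^2=\sum_i(|x_i|-a)_+^2$ is a sum of independent bounded terms of mean $L_2^2$. Hoeffding's inequality gives, for each $\beta>0$,
$$
\big|E\cap\{|\Lambda-L_2\sqrt n|>\beta\sqrt n\}\big|\le2e^{-cn}|E|. \tag{3.1}
$$

### 3.2 Harmonic cut-off functions

We first record a mollifier with dimension-free bounds.

**Lemma 3.1.** *For $m\ge1$ and $h>0$ there is a smooth probability density $\Phi_h$ on $\mathbb R^m$, supported in $[-h,h]^m$, such that*
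$$
\int|\partial_{\omega_1}\cdots\partial_{\omega_j}\Phi_h|\le C_jh^{-j}
$$
*for all unit vectors $\omega_i$, with $C_j$ depending only on $j$.*

*Proof.* By scaling, let $h=1$. Take a real even $\psi\in C_c^\infty(-1,1)$ with $\int\psi^2=1$. Put $\Psi=\psi^{\otimes m}$ and $\Phi_1=\Psi^2$. By Plancherel's theorem,
$$
\int|\partial_{\omega_1}\cdots\partial_{\omega_j}\Psi|^2=\mathbf E\prod_{i=1}^j(\omega_i\cdot\xi)^2,
$$
where the coordinates of $\xi$ are independent, with the symmetric density proportional to $|\hat\psi|^2$. Khintchine's and Jensen's inequalities give $\mathbf E(\omega\cdot\xi)^{2j}\le C_j\mathbf E\xi_1^{2j}$ for unit $\omega$. By Hölder's inequality the integral is bounded independently of $m$. The Leibniz rule and the Cauchy–Schwarz inequality finish the proof. ∎

**Theorem 3.2.** *Let $\ell>0$, $0<\gamma<\pi/(2\ell)$, $\beta>0$ and $k\in\mathbb N$. There are $C,n_0$, depending only on these numbers, with the following property. For $n\ge n_0$ and every measurable $A\subset\mathbb R^n$, there is a harmonic function $U$ on $\mathbb R^n\times(-\ell,\ell)$ such that*
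$$
|\nabla^jU(x,y)|\le C\exp\big(-e^{\gamma(\operatorname{dist}(x,A)-\beta\sqrt n)}\big),\qquad0\le j\le k, \tag{3.2}
$$
$$
|1-U(x,y)|\le C\exp\big(-e^{\gamma(\operatorname{dist}(x,A^c)-\beta\sqrt n)}\big). \tag{3.3}
$$

*Proof.* We construct a harmonic kernel $K$ on the slab with
$$
\int K(x,y)\,dx=1,\qquad \int_{|x|\ge r}\sup_{|y|<\ell}|K(x,y)|\,dx\le C\exp\big(-e^{\gamma(r-\beta\sqrt n)}\big)\quad(r\ge0). \tag{3.4}
$$
Fix $\rho>\ell$ with $\gamma\rho<\pi/2$, and put
$$
B=-\log(1-\ell^2/\rho^2),\qquad\kappa=\tfrac12\cos\gamma\rho,\qquad\sigma=\frac{\beta^2}{256(B+1)},\qquad R=\tfrac12\beta\sqrt n .
$$

*Step 1: harmonic extension.* For an entire function $F$ on $\mathbb C^n$ and $x\in\mathbb R^n$, define
$$
HF(x,y)=\sum_{j\ge0}\frac{(-1)^jy^{2j}}{(2j)!}\Delta^jF(x),\qquad F^\sharp(x)=\sup_{\zeta\in\mathbb C,\ |\zeta|\le\rho,\ \omega\in S^{n-1}}|F(x+\zeta\omega)| .
$$
The formula for the even moments of the sphere shows that $\Delta^jF$ is $c_j$ times the average of $\partial_\omega^{2j}F$ over $S^{n-1}$, where
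$$
c_j=\prod_{i=0}^{j-1}\frac{n+2i}{1+2i}\le\prod_{i=0}^{j-1}\frac{n+i}{1+i}=\binom{n+j-1}{j}.
$$
Cauchy's estimate gives $|\partial_\omega^{2j}F|\le(2j)!\,\rho^{-2j}F^\sharp$. Summing the binomial series,
$$
\sup_{|y|<\ell}|HF(x,y)|\le e^{Bn}F^\sharp(x). \tag{3.5}
$$
The same estimates apply to derivatives of $F$. We may therefore differentiate termwise, and $HF$ is harmonic on the slab. It is even in $y$ and equals $F$ at $y=0$.

*Step 2: a kernel that avoids the loss $e^{Bn}$.* Choose a Gevrey bump $\varphi\ge0$ supported in $[\sigma/2,\sigma]$, with $\int\varphi=1$ and $|\varphi^{(j)}|\le C^{j+1}(j!)^{3/2}$. Write $z\cdot z=\sum z_i^2$, and let
$$
p_t(z)=(4\pi t)^{-n/2}e^{-z\cdot z/(4t)},\qquad F_0(z)=\int\varphi(t)p_t(z)\,dt .
$$
Since $\Delta p_t=\partial_tp_t$, integration by parts in $t$ gives
$$
HF_0(x,y)=\int\Big(\sum_{j\ge0}\frac{\varphi^{(j)}(t)\,y^{2j}}{(2j)!}\Big)p_t(x)\,dt .
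$$
The series is bounded for $|y|\le\ell$ and does not involve $n$. Hence
$$
\int\sup_{|y|<\ell}|HF_0|\,dx\le C,\qquad\int F_0\,dx=1. \tag{3.6}
$$
For $z=x+\zeta\omega$ with $|\zeta|\le\rho$,
$$
\operatorname{Re}z\cdot z\ge|x|^2-2\rho|x|-\rho^2\ge\tfrac12|x|^2-3\rho^2. \tag{3.7}
$$
Thus $F_0^\sharp(x)\le C\int\varphi(t)(4\pi t)^{-n/2}e^{-|x|^2/(8t)}dt$. As $t\le\sigma$ on the support of $\varphi$,
$$
\int F_0^\sharp(x)\,e^{|x|^2/(16\sigma)}\,dx\le C\,2^n. \tag{3.8}
$$

*Step 3: an entire radial cut-off.* Let $q(\lambda)=c_*\exp(-\cosh\gamma\lambda)$, with $c_*$ chosen so that $\int_{\mathbb R}q=1$, and put
$$
G(\lambda)=\int_{-R}^Rq(\lambda-s)\,ds.
$$
In the strip $|\operatorname{Im}\lambda|\le\rho$ we have $|q(\lambda)|\le c_*\exp(-\kappa e^{\gamma|\operatorname{Re}\lambda|})$. Cauchy's theorem gives $\int_{\mathbb R}q(\lambda-s)\,ds=1$ there. Integrating the tails, we find throughout this strip that
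$$
|G(\lambda)|\le C\exp\big(-\kappa e^{\gamma(|\operatorname{Re}\lambda|-R)}\big),\qquad|1-G(\lambda)|\le C\exp\big(-\kappa e^{\gamma(R-|\operatorname{Re}\lambda|)}\big).
$$

The function $G$ is even and entire, so $\Gamma(z)=G(\sqrt{z\cdot z})$ is entire on $\mathbb C^n$. If $\lambda^2=z\cdot z$, then
$$
(\operatorname{Im}\lambda)^2=\tfrac12\big(|z\cdot z|-\operatorname{Re}z\cdot z\big)\le|\operatorname{Im}z|^2,\qquad(\operatorname{Re}\lambda)^2=|\operatorname{Re}z|^2-|\operatorname{Im}z|^2+(\operatorname{Im}\lambda)^2 .
$$
For $z=x+\zeta\omega$ with $|\zeta|\le\rho$, this gives $|\operatorname{Im}\lambda|\le\rho$ and $|x|-2\rho\le|\operatorname{Re}\lambda|\le|x|+\rho$. Consequently
$$
\Gamma^\sharp(x)\le C\exp\big(-\kappa e^{\gamma(|x|-2\rho-R)}\big),\qquad(1-\Gamma)^\sharp(x)\le C\exp\big(-\kappa e^{\gamma(R-\rho-|x|)}\big). \tag{3.9}
$$

*Step 4: the kernel.* Put $\tilde K=H(F_0\Gamma)$. We apply (3.5) to $F_0(1-\Gamma)$, split the integral at $|x|=R/2$, and use (3.8) and (3.9):
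$$
\int\sup_{|y|<\ell}|\tilde K-HF_0|\,dx\le C(2e^B)^n\Big[\exp\big(-\kappa e^{\gamma(R/2-\rho)}\big)+e^{-R^2/(64\sigma)}\Big].
$$
Since $R^2/(64\sigma)=(B+1)n$, the right side tends to zero as $n\to\infty$. By (3.6),
$$
\int\sup_{|y|<\ell}|\tilde K|\,dx\le C,\qquad\mu_n:=\int\tilde K(x,0)\,dx\to1 .
$$
This gives the inequality in (3.4) for $\tilde K$ when $r\le2R$. For $r=2R+s$ with $s\ge0$, the bounds (3.5), (3.8) and (3.9) give
$$
\int_{|x|\ge r}\sup_{|y|<\ell}|\tilde K|\,dx\le C(2e^B)^n\exp\big(-\kappa e^{\gamma(R-2\rho)}e^{\gamma s}\big)\le C\exp(-e^{\gamma s}).
$$
The last step holds because $\kappa e^{\gamma(R-2\rho)}\ge(B+1)n+1$ for large $n$.

The convolution in $x$ of $\tilde K$ with a bounded function is bounded. It has the mean value property by Fubini's theorem, so it is harmonic. In particular $\int\tilde K(x,y)\,dx$ is affine in $y$. Being even, it equals $\mu_n$. Thus $K=\tilde K/\mu_n$ satisfies (3.4).

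*Step 5: conclusion.* Choose $0<h\le\beta/2$ with $\gamma(\ell+h)<\pi/2$, and construct $K$ for the parameters $\ell+h$, $\gamma$, $\beta/2$. Let $U_0=K*_x\mathbf 1_A$, so that $1-U_0=K*_x\mathbf 1_{A^c}$. These two functions are bounded by (3.4), with $r=\operatorname{dist}(x,A)$ and $r=\operatorname{dist}(x,A^c)$ respectively. Put $U=\Phi_h*U_0$, with the mollifier of Lemma 3.1 on $\mathbb R^{n+1}$. The mollifier shifts $x$ by at most $h\sqrt n\le\beta\sqrt n/2$ and $y$ by at most $h$. Both (3.2) and (3.3) follow. ∎

### 3.3 Conditional stability with explicit dependence on the dimension

For the upper bounds we need a standard one-variable estimate.

**Lemma 3.3.** *Let $\lambda,r>0$ and $\gamma>\pi/(2r)$. There is $c=c(\lambda,r,\gamma)>0$ with the following property. Let $L\ge0$ and $0<\delta\le1\le M$. If $V$ is holomorphic in the $r$-neighbourhood of $[-\lambda,L]\subset\mathbb C$, with $|V|\le M$ there and $|V|\le\delta$ on $[-\lambda,0]$, then*
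$$
|V(L)|\le M\delta^{\,ce^{-\gamma L}}.
$$

*Proof.* Put $\rho=\pi/(2\gamma)<r$, and choose $\mu>0$ with $\mu^2+\rho^2<r^2$. Apply the two-constants theorem in the $r$-neighbourhood of $[-\lambda,0]$, slit along that segment. It gives $|V/M|\le\delta^\theta$ on $[-i\rho,i\rho]$, with $\theta=\theta(\lambda,r,\gamma)>0$. On the rectangle $[0,L+\mu]+i[-\rho,\rho]$, the maximum principle then yields
$$
\log\frac{|V(s+it)|}M\le\theta\log\delta\cdot\cos(\gamma t)\,\frac{\sinh\gamma(L+\mu-s)}{\sinh\gamma(L+\mu)} .
$$
At $s=L$, the last fraction is at least $(1-e^{-2\gamma\mu})e^{-\gamma L}$. ∎

**Theorem 3.4.** *Let $\gamma>\gamma_+$ and $\delta>0$. Suppose that $w\in C^2(D)$ satisfies $|w|\le1$ and $|\Delta w|\le\delta$ in $D$, and $|w|\le\delta$ in $D'$. Then*
$$
|w(x,y)|\le C\,\delta^{\,(c/d)\,e^{-\gamma\Lambda(x)}}\qquad\text{for all }(x,y)\in E. \tag{3.10}
$$

*Proof.* We may assume $\delta\le1$. Let $w_0$ be the Dirichlet Green potential with $\Delta w_0=\Delta w$. Comparison with $\delta(\ell^2-y^2)/2$ gives $|w_0|\le\delta/2$. Thus $v=(w-w_0)/2$ is harmonic, with $|v|\le1$ in $D$ and $|v|\le\delta$ in $\overline{D'}$.

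Along a diameter of the unit ball, the Poisson kernel is
$$
(1-\zeta^2)\big[(1-\zeta e^{i\phi})(1-\zeta e^{-i\phi})\big]^{-d/2},
$$
where $\phi$ is the angle between the diameter and the boundary point. This is holomorphic for $|\zeta|<1$ and bounded by $2(1-|\zeta|)^{-d}$. Hence, if a segment stays at distance at least $r_1$ from $\partial D$ and $r<r_1$, the restriction of $v$ to the segment extends holomorphically to its complex $r$-neighbourhood. The extension is bounded by $2(1-r/r_1)^{-d}$.

Choose $r<r_1<\min(\ell,1-b)$ with $\gamma>\pi/(2r)$, and set $\lambda=\min(a\ell,\ell-r_1)$. Let $x\in(-b,b)^n$ with $\Lambda(x)>0$. Let $P$ be the nearest point to $x$ in $[-a,a]^n$, and put $\omega=(x-P)/\Lambda(x)$. If $\omega_i\ne0$, then $P_i=a\operatorname{sign}\omega_i$. Therefore $P+t\omega\in[-a,a]^n$ for $-\lambda\le t\le0$. Lemma 3.3, applied to $t\mapsto v(P+t\omega,y')$, gives
$$
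|v(x,y')|\le C^d\delta^{\,ce^{-\gamma\Lambda(x)}}\qquad\text{for }|y'|\le\lambda .
$$
This also holds when $\Lambda(x)=0$.

Apply the lemma once more, on the vertical line through $(x,0)$. The segment involved has bounded length and stays at distance at least $(1-b)\ell$ from $\partial D$. So the last bound holds for all $|y'|<b\ell$, with new constants. Since $|v|\le1$, we have $|v|\le|v|^{1/d}$, and (3.10) follows from $|w|\le2|v|+\delta/2$. ∎

### 3.4 Estimates on the generalization error

The stability estimate gives an error bound for collocation, following the scheme of [13].

**Lemma 3.5.** *Let $\gamma>\gamma_+$ and $u\in\mathcal U$. Let $\mathcal S_{int}\subset D$ and $\mathcal S_d\subset D'$ be the midpoint grids with $\lfloor N^{1/d}\rfloor$ points in each direction. Suppose that $u^*\in\mathcal U$ satisfies $|\Delta u^*+f|\le N^{-1/d}$ on $\mathcal S_{int}$ and $|u^*-g|\le N^{-1/d}$ on $\mathcal S_d$. Then*
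$$
|u-u^*|(x,y)\le C\,N^{-cd^{-2}e^{-\gamma\Lambda(x)}}\qquad\text{in }E. \tag{3.11}
$$

*Proof.* The function $w=(u-u^*)/2$ is $1$-Lipschitz, and $\Delta w$ is $d$-Lipschitz. Every point of $D$ or $D'$ lies within $2\sqrt d\,N^{-1/d}$ of the respective grid. Theorem 3.4 applies with $\delta=3d^{3/2}N^{-1/d}$, and $(3d^{3/2})^{c/d}$ is bounded. ∎

Such a $u^*$ always exists, since $u$ is one. Selecting one from the grid data defines a deterministic $N$-point method.

For the lower bounds, we turn a function that is very small near $D'$ into many functions that vanish there.

**Lemma 3.6.** *Let $U$ be harmonic in $D$. Suppose that, for $0\le j\le k$,*
$$
|\nabla^jU|\le M\ \text{ in }D,\qquad|\nabla^jU|\le M(Nd)^{-k}\ \text{ in }D\cap\{\Lambda\le1\}.
$$
*Then $\mathcal E_p(N)\ge cM^{-1}\|U\mathbf 1_{\{\Lambda>1\}}\|_{L^p(E)}$, with $c$ depending only on $k$.*

*Proof.* Put $s=1/(8N)$. For $1\le i\le2N$, define on $\mathbb R^n$
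$$
\chi_i=\Phi_{s/\sqrt n}*\mathbf 1_{\{\Lambda>(4i-2)s\}} .
$$
Then $\chi_i=0$ where $\Lambda\le(4i-3)s$, and $\chi_i=1$ where $\Lambda>(4i-1)s$. Moreover $|\nabla^j\chi_i|\le C(N\sqrt n)^j$.

The functions $\chi_iU$ vanish on $D'$ and equal $U$ on $\{\Lambda>1\}$. Their Laplacians are supported in the disjoint shells $\{(4i-3)s\le\Lambda\le(4i-1)s\}$. These shells lie in $\{\Lambda\le1\}$, so the Leibniz rule gives $\chi_iU/(CM)\in\mathcal U$. Now apply Theorem 2.1. ∎

We can now prove the main result.

**Theorem 3.7.** *Let $p\in\{2,\infty\}$ and $\eta>0$. There are $c,C,d_0$, depending only on $a,b,\ell,k,\eta$, such that the following hold for $d\ge d_0$.*

1. *If $N\le\exp\exp\big((\gamma_-L_p-\eta)\sqrt d\big)$, then $\mathcal E_p(N)\ge c$.*
2. *If $N\ge\exp\exp\big((\gamma_+L_p+\eta)\sqrt d\big)$, then $\mathcal E_p(N)\le Ce^{-cd}$.*
3. *For every $N\ge1$,*
$$
c\,N^{-\exp(-(\gamma_-L_p-\eta)\sqrt d)}\le\mathcal E_p(N)\le C\,N^{-\exp(-(\gamma_++\eta)L_\infty\sqrt d)} .
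$$

*Proof.* We may assume $\eta<\gamma_-L_p$, since the assertions weaken as $\eta$ grows.

*Part 1.* Choose $\gamma<\gamma_-$ and $0<\beta<L_p/5$ with $\gamma(L_p-4\beta)>\gamma_-L_p-\eta$. Let $U$ be given by Theorem 3.2 for $A=\{\Lambda\ge(L_p-3\beta)\sqrt n\}$. Its derivatives up to order $k$ are bounded by $C$. On $\{\Lambda\le1\}$, (3.2) gives
$$
|\nabla^jU|\le C\exp\big(-e^{\gamma((L_p-4\beta)\sqrt n-1)}\big). \tag{3.12}
$$
For large $d$ and $N$ in the stated range, this is at most $C(Nd)^{-k}$.

On $\{\Lambda\ge(L_p-\beta)\sqrt n\}$, the distance to $A^c$ is at least $2\beta\sqrt n$. For large $d$ we thus have $\Lambda>1$ and, by (3.3), $U\ge1/2$ on this set. If $p=2$, it fills at least half of $E$, by (3.1). If $p=\infty$, it meets $E$ in a set of positive measure. Lemma 3.6 proves Part 1.

*Part 2 and the upper bound in Part 3.* Choose $\gamma>\gamma_+$ and $\beta>0$ with $\gamma(L_p+\beta)<\gamma_+L_p+\eta$. For $N$ as in Part 2, the right side of (3.11) is at most $C\exp(-cd^{-2}e^{c\sqrt d})$ wherever $\Lambda\le(L_p+\beta)\sqrt n$. If $p=\infty$, this covers $E$. If $p=2$, the remaining set is controlled by (3.1), and the error there is at most $2$. This proves Part 2.

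The upper bound in Part 3 follows from (3.11) with $\gamma=\gamma_++\eta/2$, since $\Lambda\le L_\infty\sqrt d$ on $E$.

*The lower bound in Part 3.* Put $\nu=\gamma_-L_p-\eta/2$. By Part 1, we may assume $\log N\ge e^{\nu\sqrt d}$. Since $L_p\le L_\infty$, we can choose $\gamma<\gamma_-$ and $0<\beta<L_\infty$ with $\gamma(L_\infty-\beta)>\nu$. For $m>0$, consider the complex-valued harmonic function
$$
P_m=e^{-W},\qquad W=me^{-\gamma(s(x)+iy)},\qquad s(x)=n^{-1/2}\sum_i(x_i-b+\beta).
$$
On the slab, $\operatorname{Re}W\ge\cos(\gamma\ell)|W|$. The derivatives of $P_m$ with respect to $s+iy$ are polynomials in $W$ times $e^{-W}$. Hence $|\nabla^jP_m|\le Ce^{-c|W|}$ for $j\le k$, uniformly in $m$. Since $s\le1-(L_\infty-\beta)\sqrt n$ on $\{\Lambda\le1\}$,
$$
|\nabla^jP_m|\le C\exp\big(-cm\,e^{\gamma(L_\infty-\beta)\sqrt n}\big)\qquad\text{on }\{\Lambda\le1\}. \tag{3.13}
$$
For $x\in(b-\beta,b)^n$ and large $d$, we have $|P_m|\ge e^{-m}$ and $\Lambda>1$. So either the real or the imaginary part $U$ of $P_m$ satisfies
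$$
\|U\mathbf 1_{\{\Lambda>1\}}\|_{L^2(E)}\ge\tfrac12e^{-m}\big(\beta/(2b)\big)^{n/2}. \tag{3.14}
$$

Take $m=C_1\log(Nd)\,e^{-\gamma(L_\infty-\beta)\sqrt n}$, with $C_1$ so large that the right side of (3.13) is at most $C(Nd)^{-k}$. Lemma 3.6 gives $\mathcal E_p(N)\ge ce^{-m-Cn}$. Finally, $\log N\ge e^{\nu\sqrt d}$ implies, for large $d$,
$$
m+Cn\le Cd\,e^{-\nu\sqrt d}\log N\le e^{-(\gamma_-L_p-\eta)\sqrt d}\log N .
$$
This completes the proof. ∎

Let $N_p(\varepsilon)$ be the least $N$ with $\mathcal E_p(N)\le\varepsilon$. Parts 1 and 2 give the following.

**Corollary 3.8.** *Let $p\in\{2,\infty\}$. For every sufficiently small fixed $\varepsilon>0$, we have $\log\log N_p(\varepsilon)=\Theta(\sqrt d)$ as $d\to\infty$. If $\ell\le1-b$, then*
$$
\lim_{d\to\infty}\frac{\log\log N_2(1/d)}{\sqrt d}=\frac\pi{2\ell}\sqrt{\frac{(b-a)^3}{3b}},\qquad\lim_{d\to\infty}\frac{\log\log N_\infty(1/d)}{\sqrt d}=\frac{\pi(b-a)}{2\ell}.
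$$

The same examples limit every conditional stability estimate, even when $f=0$.

**Corollary 3.9.** *Let $\eta>0$ and $d\ge d_0$.*

1. *There is a harmonic $u\in\mathcal U$ with $\|u\|_{L^2(E)}\ge c$ and $\|u\|_{L^\infty(D')}\le\exp\big(-e^{(\gamma_-L_2-\eta)\sqrt d}\big)$.*
2. *Suppose that $\|u\|_{L^2(E)}\le C_d\|u\|_{L^\infty(D')}^\tau$ for all harmonic $u\in\mathcal U$, with any finite $C_d$. Then $\tau\le e^{-(\gamma_-L_\infty-\eta)\sqrt d}$.*

*Proof.* For the first claim, normalize the function in (3.12). For the second, use (3.13) and (3.14) and let $m\to\infty$. This gives $\tau\le Ce^{-\gamma(L_\infty-\beta)\sqrt n}$, where $\gamma<\gamma_-$ and $\beta\in(0,L_\infty)$ are arbitrary. ∎

**Remark 3.10.** The first claim shows that noise of size $\exp(-e^{c\sqrt d})$ in $g$ prevents a small fixed error. The second bounds the exponent $\tau$ in any estimate of the form [13, Theorem 3.1] on these domains. All our examples are defined, with the same bounds, on the whole slab. The lower bounds therefore persist if $D$ is enlarged to any bounded domain inside the slab, for instance a smooth one.

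### 3.5 Two neighbouring problems of polynomial cost

Neither the size of the class $\mathcal U$ nor the small volume of $D'$ accounts for Theorem 3.7.

**Proposition 3.11.** *Let $0<\varepsilon<1$. In each of the following problems, a randomized method with at most $C_\varepsilon d^{C/\varepsilon^2}$ point evaluations achieves $\mathbf E\|u-u^*\|_{L^2(E)}\le\varepsilon$ for all $u\in\mathcal U$.*

1. *The forward problem on the box $D$, with evaluations of $f$ in $D$ and of $u$ on $\partial D$.*
2. *Unique continuation on a centred ball $D$ of radius $R\le\sqrt d$, with $D'=aD$, $E=bD$ and evaluations of $f$ and $g$.*

*Proof.* Let $m=\lceil2/\varepsilon^2\rceil$. Let $\Pi$ be the orthogonal projection in $L^2(E)$ onto the polynomials of degree less than $m$. Its rank is at most $(d+1)^m$.

We use the classical differential equations for orthogonal polynomials [6]. On a box with half-sides $b_i$, the product Legendre polynomials are eigenfunctions of $-\sum_i\partial_i((b_i^2-X_i^2)\partial_i)$, with eigenvalues $\sum_ij_i(j_i+1)$. On the ball $E$, the orthogonal polynomials of degree $j$ are eigenfunctions of $-\operatorname{div}((b^2R^2I-XX^T)\nabla)$, with eigenvalue $j(j+d)$. The corresponding energies of $u$ are at most $1$ and $d$, respectively. In both cases, therefore, $\|u-\Pi u\|^2_{L^2(E)}\le1/m$.

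It remains to estimate $\langle u,P\rangle_E$ for each $P$ in an orthonormal basis of the range of $\Pi$. Write $u=\mathcal Gf+v$, where $\mathcal G$ is the Dirichlet Green operator and $v$ is harmonic. In both domains $\mathcal G1\le1/2$, and $|f|\le d$. Sampling a point from the normalized Green function gives an unbiased estimator of $\mathcal Gf(X)$, bounded by $d/2$. In the first problem, $v(X)$ is the mean of $u$ under harmonic measure.

In the second problem, let $P_j$ be the projection of $P$ in $L^2(E)$ onto the homogeneous harmonic polynomials of degree $j$. Put $Q=\sum_{j<m}(b/a)^{2j}P_j$. Orthogonality and scaling give $\langle v,P\rangle_E=\langle v,Q\rangle_{D'}$ and $\|Q\|_{L^2(D')}\le(b/a)^m$. Thus
$$
\langle u,P\rangle_E=\langle\mathcal Gf,P\rangle_E+\langle g-\mathcal Gf,Q\rangle_{D'} .
$$

In either problem, drawing the integration points uniformly gives an unbiased estimator of $\langle u,P\rangle_E$. It uses at most three evaluations and has second moment at most $4d^2(b/a)^{2m}$. Average $\lceil8\varepsilon^{-2}d^2(b/a)^{2m}(d+1)^m\rceil$ independent copies for each $P$. The resulting polynomial satisfies $\mathbf E\|u-u^*\|_{L^2(E)}^2\le\varepsilon^2$. ∎

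## 4. The heat equation

### 4.1 The underlying inverse problem

Fix $0<\bar T<T$. We consider (2.1) for $\mathcal D=\partial_t-\Delta$ on $D\times(0,T)$, with observation domain $D'\times(0,T)$ and target $E\times(\bar T,T)$. Here $D,D',E$ are the boxes of Section 3.1, and the class $\mathcal U$ refers to all $d+1$ variables. No initial or lateral data are given. Constants may now also depend on $T$ and $\bar T$.

### 4.2 Estimates on the generalization error

**Theorem 4.1.** *For this problem, the lower bounds of Theorem 3.7 hold unchanged. Moreover, $\mathcal E_\infty(N)\le CN^{-\exp(-C\sqrt d)}$. Hence $\log\log N_p(\varepsilon)=\Theta(\sqrt d)$ for $p\in\{2,\infty\}$ and every sufficiently small fixed $\varepsilon$.*

*Proof.* For the lower bounds, regard the functions constructed in Lemma 3.6 as independent of time and apply Theorem 2.1.

For the upper bound, let $\delta\le1$. Suppose that $|w|\le1$ and $|\mathcal Dw|\le\delta$ everywhere, and that $|w|\le\delta$ on the observation domain. Subtract the Duhamel potential of $\mathcal Dw$, extended by zero, and divide by $1+T$. This gives a caloric function $v$ with $|v|\le1$, and $|v|\le\delta$ on the observation domain.

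Put $r=(1-b)\ell$, and fix $X_0\in E$ and $t_0\in(\bar T,T)$. Use coordinates $(X_0+Y,\,t_0-\sigma)$. Let $\chi=\chi_1(|Y|)\chi_2(\sigma)$ be a cut-off equal to one for $|Y|\le r/2$, $\sigma\le\bar T/2$, and supported in $|Y|<r$, $\sigma<\bar T$. Then
$$
(\partial_t-\Delta)(\chi v)=(\partial_t\chi+\Delta\chi)v-2\operatorname{div}(v\nabla\chi).
$$
The derivatives of $\chi$ appearing here are bounded by $Cd$. They vanish unless $|Y|\ge r/2$ or $\sigma\ge\bar T/2$.

Let $Z=\zeta\omega$, with $\omega$ a real unit vector and $\zeta\in\mathbb C$, $|\zeta|\le r/8$. As in (3.7),
$$
\operatorname{Re}(Z-Y)\cdot(Z-Y)\ge\tfrac12|Y|^2-\tfrac3{64}r^2.
$$
When $|Y|\ge r/2$, this is at least $|Y|^2/4+r^2/64$. Hence, wherever the derivatives of $\chi$ do not vanish, the $d$-dimensional heat kernel satisfies
$$
|p_\sigma(Z-Y)|+|\nabla p_\sigma(Z-Y)|\le C\,2^dp_{4\sigma}(Y).
$$
Duhamel's formula for $\chi v$ now extends $\zeta\mapsto v(X_0+\zeta\omega,t_0)$ holomorphically to $|\zeta|<r/8$, with bound $C^d$.

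Apply Lemma 3.3 on the line from the origin to a point of $E$, with $\lambda=a\ell/2$ and $L\le\sqrt d$. Taking $d$-th roots as in Theorem 3.4 gives $|w|\le C\delta^{\exp(-C\sqrt d)}$ on the target. The proof of Lemma 3.5, with grids in $d+1$ variables, completes the argument. ∎

### 4.3 The role of lateral boundary data

The loss function in the high-dimensional experiment of [13, Section 4.4.2] also contains values on the lateral boundary. The next estimate shows how much information these carry.

**Proposition 4.2.** *Let $D=(-1,1)^d$ and $w\in C^1(\overline D)$. With normalized measures,*
$$
\|w\|_{L^2(D)}\le\|w\|_{L^2(\partial D)}+d^{-1/2}\|\nabla w\|_{L^2(D)} .
$$

*Proof.* Let $\pi_iX$ be the point $X$ with its $i$-th coordinate replaced by its sign. Integration along that coordinate gives $\|w-w\circ\pi_i\|_{L^2(D)}\le\|\partial_iw\|_{L^2(D)}$. If $X$ and $i$ are independent and uniform, then $\pi_iX$ is uniform on $\partial D$. The claim is the triangle inequality on this product space. ∎

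Apply this to $w=u-u^*$ at each time. If $u$ and $u^*$ have gradients bounded independently of $d$ and the same lateral values, then the error is $O(d^{-1/2})$. This uses neither the equation nor the observations. A small error in that experiment is therefore compatible with Theorem 4.1, and does not by itself show that information was carried out of the subcube.

## 5. The wave and Stokes equations

For the wave operator $\partial_t^2-\Delta$, we use the domains of Section 4.1. For the Stokes system
$$
\Delta\mathbf u+\nabla q=\mathbf f,\qquad\operatorname{div}\mathbf u=f_{\rm div},
$$
we use the domains of Section 3.1 and require each component of $(\mathbf u,q)$ to lie in $\mathcal U$. Velocity and pressure are both observed on $D'$, and the error is measured in the velocity. In neither problem are boundary data given.

**Theorem 5.1.** *The lower bounds of Theorem 3.7 hold for the Stokes system. They also hold for the wave equation, with constants independent of $T$.*

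*Proof.* For the wave equation, use the time-independent functions from Lemma 3.6. For the Stokes system, construct the functions $u_i$ of that lemma in the $d-1$ variables $(x_2,\dots,x_n,y)$. Put $\mathbf u_i=(u_i,0,\dots,0)$ and $q_i=0$. These fields are divergence free and vanish on $D'$, and their sources have disjoint supports. Theorem 2.1 applies. The change from $\sqrt{d-1}$ to $\sqrt d$ is absorbed in $\eta$. ∎

## 6. Discussion

The estimates of [13] show that a well-trained PINN generalizes once it has enough training points. For Poisson's equation and the heat equation on concentric cubes without boundary data, we have shown that on the unit ball of $C^k$ this number is $\exp\exp(\Theta(\sqrt d))$. Their approach through conditional stability reaches this order, and no sampling method improves on it. The cause is geometric. A typical target point lies at distance of order $\sqrt d$ from the observations, while the domain has bounded width.

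The results have the following limits.

- For the cube, our upper and lower constants in the top exponent differ by the factor $1/(1-b)$. We have identified the constant only when $\ell\le1-b$.
- The sampling bounds are worst-case statements for a fixed order of smoothness. They do not cover analytic sources or sources known in closed form, although the sensitivity to noise in Corollary 3.9 remains in those cases.
- The upper bounds count evaluations. As in [13], applying them to a network presupposes that training has produced small residuals and controlled derivatives.
- For the wave and Stokes equations we have proved only lower bounds. Our heat and wave problems omit the lateral data that are prescribed in [13].
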